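# Energy, Differentiation and Delay: Classifying the Finite-Memory Supply-Rates of Brayton-Moser Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which supply-rates are shared by all *monotone* Brayton-Moser circuits. These have constant inductance and capacitance matrices and convex resistive content and co-content, and they may contain ideal transformers. A supply-rate may be any continuous finite-memory functional of the port variables and finitely many derivatives that vanishes at rest. Dissipativity is tested on periodic solutions. We prove that a supply-rate is shared if and only if, on average, it dominates a nonnegative mixture of the power, Krasovskii's supply-rate, and products of time increments of voltage and current. If one nonlinear inductor is admitted, only the power remains. For inductor-resistor circuits with arbitrary smooth content, only the Brayton-Moser supply-rate remains. The proofs rest on an exact synthesis of periodic waveforms.

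We then consider averaged converters with one commutation cell and monotone, possibly multi-terminal, resistors. Among outputs formed from the duty cycle, the cell current and voltage, and derivatives of the latter two, the output of Kosaraju et al. is the only one that is passive with respect to the duty-cycle rate for all such circuits, up to a nonnegative factor and a function of the duty cycle. Finally, a time-invariant controller of the cell that is dissipative for none of the mixtures sustains an exact oscillation with some damped circuit.

## I. Introduction

Passivity-based control starts from an inequality

$$S(t_2)-S(t_1)\le\int_{t_1}^{t_2}w\,dt \tag{1}$$

between a *storage function* $S$ and a *supply-rate* $w$ formed from the port variables [2], [3]. The inequality is most useful when one $w$ serves a whole family of plants, because a controller designed for $w$ then needs no model of the particular plant. For Resistive-Inductive-Capacitive (RLC) circuits with port voltages $v$ and currents $i$, the classical choice is the power $v^\top i$.

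Two further choices have been obtained from the Brayton-Moser (BM) equations [4] by differentiation. The rate $v^\top\dot i$ holds for RL circuits, and for RLC circuits under a condition on the parameters [5]. The rate $\dot v^\top\dot i$ has a Krasovskii-type storage function and needs no such condition [6]. Kosaraju, Cucuzzella, Scherpen and Pasumarthy [1] carried the latter over to switched RLC (s–RLC) circuits and derived load-independent controllers from it. Their approach has since been developed into a general theory [7] and tested on a DC microgrid [8].

### A. Motivation and Main Contributions

Each of these properties was found by proposing a storage function, and that method cannot tell when the list is complete. Higher derivatives, nonlinear functions of the port variables, or memory might give further properties. A modified Krasovskii rate might cover nonlinear inductors. The passive output of [1], which is generally not integrable and requires derivative measurements, might have a better substitute.

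We answer these questions for continuous finite-memory supply-rates that vanish at rest, with dissipativity tested on periodic solutions. The contributions are the following:

- (i) We characterize the smooth periodic port waveforms of monotone circuits with strongly convex content and co-content. Each is realized exactly by a finite circuit (Theorem 1).
- (ii) We classify the supply-rates of three families of BM circuits, without assuming that they are quadratic (Theorem 2 and Table I).
- (iii) We show that the three known rates generate all memoryless ones that obey Tellegen's theorem and are dissipated by every increasing resistor (Theorem 3).
- (iv) For monotone s–RLC circuits with one commutation cell, we prove a uniqueness theorem for the passive output of [1] and a converse theorem for controllers (Theorems 4 and 5).

The dissipation inequalities that appear in the classification are consequences of incremental passivity, see, e.g., [7], [9]. What is new is that there are no others.

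The closest earlier work concerns static nonlinearities. Page [10] found necessary and sufficient relations among the harmonic powers of an increasing resistor, and our use of Lemma 2 is a version of his result. The corresponding bilinear forms are the Zames-Falb multipliers [11], whose discrete-time versions are known to be complete among bilinear forms [12]. Kharitenko and Scherer [13] proved exactness of the associated stability test for linear plants in feedback with multivariable gradient nonlinearities. Here the circuit is dynamic, and the supply-rate and the controller may be arbitrarily nonlinear. The converse passivity theorems of [14], [15] concern linear systems, and [15] notes the difficulty of a state-space version.

### B. Outline

Section II introduces the circuits and the problem. Section III contains the synthesis and classification theorems, which Section IV applies to power converters. Section V concludes. One longer construction is given in the Appendix.

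### C. Notation

The Euclidean norm is $|\cdot|$, the identity matrix is $\mathbb I$, and $\|x\|_Q^2=x^\top Qx$. Matrix inequalities refer to symmetric matrices. Smooth means $C^\infty$. The time average of a periodic signal $x$ is $\langle x\rangle$. Measures are finite, nonnegative Borel measures, and $[0,\infty]$ has its usual compact topology.

## II. Preliminaries and Problem Formulation

### A. Non-Switched Circuits

Fix the number $m$ of ports, and consider the BM equations

$$-L\dot I=\nabla P_R(I)+\Gamma V-Bv,\qquad C\dot V=\Gamma^\top I-\nabla P_G(V),\qquad i=B^\top I. \tag{2}$$

The inductor currents $I$ and the capacitor voltages $V$ may have any finite dimension. We write $z=(I,V)$ and $Q=\operatorname{diag}\{L,C\}$.

**Assumption 1 (Lossless part).** The matrices $L>0$, $C>0$, $\Gamma$ and $B$ are real and constant, and $B$ has full column rank.

**Assumption 2 (Content and co-content).** The functions $P_R$ and $P_G$ are convex. Their gradients are locally Lipschitz and vanish at the origin.

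These assumptions allow mutual couplings, ideal transformers and multi-terminal resistors. A circuit with constant sources takes this form in deviations from an equilibrium. We use the following families:

- A *monotone circuit* satisfies Assumptions 1 and 2. It is *damped* if $P_R$ and $P_G$ are strongly convex.
- A *simple circuit* is a monotone circuit whose only nonlinear element is one two-terminal resistor. Precisely, $P_G=0$ and $\nabla P_R(I)=RI+b_1f(b_1^\top I)$, where $R\ge0$ and $f$ is an increasing polynomial with $f(0)=0$.
- A *simple circuit with a nonlinear inductor* has $L$ replaced by $L+g'(b_2^\top I)b_2b_2^\top$, where the flux characteristic $g$ is an increasing polynomial.
- An *RL circuit* satisfies Assumption 1, has no capacitors, and has an arbitrary smooth content $P_R$.

### B. Averaged Switched Circuits

An s–RLC circuit with one commutation cell and duty cycle $u\in(0,1)$ is described by

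$$-L\dot I=\nabla P_R(I)+\Gamma_0V+u\,bV_c,\qquad C\dot V=\Gamma_0^\top I+u\,dI_c-\nabla P_G(V). \tag{3}$$

Here $I_c=b^\top I$ and $V_c=d^\top V+d_0$ are the current and the voltage commutated by the cell. We call (3) *monotone* if $L,C>0$ are constant and $P_R,P_G$ are convex with locally Lipschitz gradients. It is *damped* if $P_R,P_G$ are also strongly convex. Constant sources are included as linear terms of $P_R$ and $P_G$.

The buck, boost and buck-boost converters have $(b,d,d_0)$ equal to $(1,0,-V_s)$, $(1,-1,0)$ and $(1,-1,-V_s)$, respectively, where $V_s$ is the source voltage. The Ćuk converter has $b=(-1,1)^\top$, $d=(1,0)^\top$ and $d_0=0$. In each case, the passive map of [1] is $\dot u\mapsto y_K$, with

$$y_K=\dot V_cI_c-\dot I_cV_c. \tag{4}$$

### C. Problem Formulation

A *waveform* is a smooth function $x=(v,i):\mathbb R\to\mathbb R^{2m}$. A *pulse* is a waveform with compact support. A circuit *realizes* a periodic waveform if it has a periodic solution with these port variables.

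**Assumption 3 (Supply-rate).** For some integer $k\ge0$ and some $h\ge0$, the value $w(t)$ is a fixed functional of the restriction of $(x,\dot x,\dots,x^{(k)})$ to $[t-h,t]$. The functional is continuous in the uniform norm and vanishes at $x=0$.

We call $w$ *memoryless* if $h=0$. Vanishing at the operating point is the usual requirement for avoiding the dissipation obstacle.

A circuit is *cyclo-dissipative* with respect to $w$ if $\langle w\rangle\ge0$ for every periodic waveform that it realizes. This follows from (1) for any storage function that is periodic along periodic solutions, even one that depends on derivatives or past values. Hence the necessary conditions below apply to all such storage functions.

**Objective 1 (Classification).** For each family of Section II-A, find all $w$ with respect to which every member is cyclo-dissipative.

## III. The Proposed Classification

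### A. Basic Passivity Properties

For $0<\tau<\infty$, define

$$D_0x=\dot x,\qquad (D_\tau x)(t)=\frac{x(t)-x(t-\tau)}{\min\{\tau,1\}},\qquad D_\infty x=\sqrt2\,x.$$

For $\tau\in[0,\infty]$, let

$$w_\tau=(D_\tau v)^\top(D_\tau i),\qquad S_\tau=\tfrac12\|D_\tau z\|_Q^2 .$$

Thus $w_0$ is Krasovskii's supply-rate and $w_\infty$ is twice the power.

**Proposition 1 (Passivity of monotone circuits).** Let Assumptions 1 and 2 hold. For each $\tau\in[0,\infty]$, the pair $S_\tau,w_\tau$ satisfies (1) along every solution on $\mathbb R$ with smooth port variables. Along periodic solutions,

$$\langle w_\tau\rangle\ge\rho\,\langle|D_\tau z|^2\rangle, \tag{5}$$

where $\rho\ge0$, and $\rho>0$ if the circuit is damped.

*Proof.* For two solutions $z$ and $z'$, the terms with $\Gamma$ cancel, and monotonicity of the gradients gives

$$\frac{d}{dt}\,\tfrac12\|z-z'\|_Q^2\le(v-v')^\top(i-i')-\rho|z-z'|^2 .$$

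Take $z'=z(\cdot-\tau)$ for $0<\tau<\infty$, and $z'=0$ for $\tau=\infty$. Since $z$ is $C^1$, the case $\tau=0$ follows by letting $\tau\to0$ in the integrated inequality. ∎

### B. Waveform Synthesis

A waveform is *admissible* if it has a period $T$ such that

$$\langle w_\tau\rangle>0\qquad\text{for all }\tau\in[0,T/2]\cup\{\infty\}. \tag{6}$$

The function $\tau\mapsto\langle w_\tau\rangle$ is continuous on $[0,T/2]$, and $|w_\tau|\le4\|v\|_{C^1}\|i\|_{C^1}$. Therefore (6) is an open condition in the $C^1$ norm on $T$-periodic waveforms.

**Theorem 1 (Waveform synthesis).** The following statements hold:

- (a) A nonconstant periodic waveform is realized by a damped monotone circuit if and only if it is admissible.
- (b) Every admissible trigonometric polynomial waveform is realized by a simple circuit.
- (c) Every trigonometric polynomial waveform with $\langle v^\top i\rangle>\max\{0,\langle v\rangle^\top\langle i\rangle\}$ is realized by a simple circuit with a nonlinear inductor.
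- (d) Every periodic waveform with $\langle v^\top\dot i\rangle>0$ is realized by an RL circuit.

Rescaling time only rescales inductances and capacitances, so we take $T=2\pi$ in the proof. Let $v_n,i_n$ be the $n$th harmonics, with $v_0,i_0$ the means. Set

$$p_n=\langle v_n^\top i_n\rangle,\qquad \kappa(\tau)=\sum_{n\ge0}p_n\cos n\tau .$$

Then $\langle w_\infty\rangle=2\kappa(0)$ and $\langle w_0\rangle=-\kappa''(0)$. For $0<\tau<\infty$, $\langle w_\tau\rangle$ is a positive multiple of $\kappa(0)-\kappa(\tau)$. Hence (6) is equivalent to

$$\kappa(0)>0,\qquad\kappa''(0)<0,\qquad\kappa(\tau)<\kappa(0)\ \text{ for }0<|\tau|\le\pi. \tag{7}$$

We need two lemmas. The first is an explicit form of passive interpolation on the imaginary axis (compare [17]). Let

$$J=(\cos t,\sin t,\dots,\cos Nt,\sin Nt)^\top,$$

so that $\dot J=\Omega J$ with $\Omega$ skew-symmetric and invertible. Write

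$$v=v_0+FJ+\tilde v,\qquad i=i_0+AJ+\tilde i,$$

where $\tilde v,\tilde i$ contain the harmonics above $N$. Put $M=F\Omega^{-1}$ and $\Pi=\operatorname{diag}\{p_1\mathbb I_2,\dots,p_N\mathbb I_2\}$.

**Lemma 1 (Linear network).** There exist $L_1>\mathbb I+M^\top M$ and $K>0$ such that

$$L=\begin{bmatrix}\mathbb I&M\\M^\top&L_1\end{bmatrix},\quad C=K^{-1},\quad\Gamma=\begin{bmatrix}0\\\mathbb I\end{bmatrix},\quad B=\begin{bmatrix}\mathbb I\\A^\top\end{bmatrix}$$

satisfy Assumption 1, and the signals $I=(i_0+\tilde i,\,J)$ and $V=K\Omega^{-1}J+A^\top v_0$ satisfy $C\dot V=\Gamma^\top I$, $i=B^\top I$ and

$$E:=Bv-L\dot I-\Gamma V=\begin{bmatrix}v_0+\tilde v-\dot{\tilde i}\\ \Pi J+A^\top\tilde v-M^\top\dot{\tilde i}\end{bmatrix}. \tag{8}$$

In particular, a trigonometric polynomial waveform with $p_0>0$ and all $p_n\ge0$ is realized by a linear monotone circuit with $P_G=0$.

*Proof.* We first find symmetric $L_1,K$ with

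$$L_1\Omega+K\Omega^{-1}=A^\top F-\Pi. \tag{9}$$

Let $X$ be orthogonal, in the trace inner product, to all possible left-hand sides. Then $\Omega X^\top=X\Omega$ and $\Omega^{-1}X^\top=X\Omega^{-1}$. Hence $X$ commutes with $\Omega^2=-\operatorname{diag}\{n^2\mathbb I_2\}$, so it is block diagonal. Since $X\Omega$ is skew-symmetric, each block of $X$ is a multiple of $\mathbb I_2$.

The $n$th diagonal block of $A^\top F$ has trace $2p_n$. Thus the right-hand side of (9) is orthogonal to every such $X$, and (9) is solvable. Adding a large positive multiple of $(\mathbb I,-\Omega^2)$ to $(L_1,K)$ preserves (9) and gives the required inequalities. The stated identities follow by substitution.

For the last claim, choose $N$ so that $\tilde v=\tilde i=0$. Then $E=RI$ with $R=\operatorname{diag}\{v_0v_0^\top/p_0,\ \Pi\}\ge0$. ∎

**Lemma 2 (Peak rectifier).** Let $\xi$ be continuous on a compact interval, with its maximum attained only at $t=0$, and let $\xi(0)>0$. There is a sequence of increasing polynomials $f_r$ with $f_r(0)=0$ such that $\int f_r(\xi)\psi\,dt\to\psi(0)$ for every continuous $\psi$.

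*Proof.* Take $a>\max|\xi|$ and $r$ odd. Set

$$f_r(y)=\gamma_r\big((y+a)^r-a^r\big),\qquad\gamma_r^{-1}=\int(\xi+a)^rdt.$$

We have $\gamma_r^{-1/r}\to\xi(0)+a$. Hence the probability densities $\gamma_r(\xi+a)^r$ concentrate at $0$, and $\gamma_ra^r\to0$. ∎

*Proof of Theorem 1.* For necessity in part (a), let $T$ be the least period of the waveform. If (6) fails, then (5) shows that $z$ is constant or has a period $\tau\le T/2$. The same then holds for $i$ and, since $B$ has full column rank, for $v$. This is a contradiction. Sufficiency is proved in the Appendix.

For part (b), let $N$ be the degree of the waveform, and put

$$\xi(t)=\kappa(t)-\varepsilon\sum_{n=0}^N\cos nt .$$

By (7), for small $\varepsilon>0$ this even function satisfies the hypothesis of Lemma 2 on $[-\pi,\pi]$. Let $f=2\pi f_r$, and add a port with current $\xi$ and voltage $-f(\xi)$. The enlarged waveform is a trigonometric polynomial. Its $n$th harmonic power is $p_n-\langle f(\xi)\xi_n\rangle$. This is zero for $n>N$, and it tends to $p_n-\xi_n(0)=\varepsilon$ for $n\le N$.

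For large $r$, Lemma 1 therefore realizes the enlarged waveform by a linear circuit with input matrix $[B\ \ b_1]$. On this solution, the added port has voltage $-f(b_1^\top I)$. Closing it with the resistor $f$ gives the required simple circuit.

For part (c), let $\sigma=\sum_{n\ge1}p_n$. The hypothesis says that $\sigma>0$ and $p_0+\sigma>0$. Put $\pi_1=p_1-\sigma$ and $\pi_n=p_n$ for $2\le n\le N$, and define

$$\xi=p_0+\sigma\cos t-\varepsilon\sum_{n=0}^N\cos nt,\qquad\zeta=\beta\cos t-\sum_{n=1}^N\frac{\pi_n}{n}\sin nt .$$

Since $\sum\pi_n=0$, the last sum is bounded in modulus by a multiple of $1-\cos t$. Lemma 2 thus applies to $\xi$ for small $\varepsilon$ and to $\zeta$ for large $\beta$. Let $f$ and $g$ be the resulting polynomials, multiplied by $2\pi$.

Add two ports, with currents $\xi,\zeta$ and voltages $-f(\xi)$, $-\frac d{dt}g(\zeta)$. At harmonic $1\le n\le N$, the second port removes the power $-\langle g(\zeta)\dot\zeta_n\rangle$, which tends to $-\dot\zeta_n(0)=\pi_n$. It removes none at the other harmonics. The enlarged waveform again has harmonic powers that tend to $\varepsilon$ for $n\le N$ and vanish for $n>N$. Apply Lemma 1, and close the two ports with the resistor $f$ and the inductor $g$.

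For part (d), take $I=(i,\cos t,\sin t)$, $B=[\mathbb I\ \ 0]^\top$ and $L=\ell\,\mathbb I$, where $\ell=\langle v^\top\dot i\rangle/\langle|\dot I|^2\rangle>0$. Then $E=Bv-L\dot I$ satisfies $\langle E^\top\dot I\rangle=0$, so $E^\top\dot I$ has a periodic primitive $\phi$. Let $(\varrho,\theta)$ be polar coordinates for the last two components of $y\in\mathbb R^{m+2}$. Choose a smooth $\chi$ that equals $0$ near $0$ and $1$ near $1$. The function

$$P_R(y)=\chi(\varrho)\big[\phi(\theta)+E(\theta)^\top(y-I(\theta))\big]$$

is smooth. At $y=I(t)$, the partial derivative of the bracket with respect to $\theta$ vanishes. Hence $\nabla P_R(I(t))=E(t)$, which is (2). ∎

### C. Classification of the Supply-Rates

The circuits of Theorem 1 depend on the waveform, whereas we want one inequality that holds for all waveforms. We obtain it by combining distant translates, an idea from the S-procedure of Megretski and Treil [16]. Here the translates must be spaced irregularly, since (6) involves every delay.

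For a pulse $x$, let

$$q_x(\tau)=\int w_\tau\,dt,\qquad W_x=\int w\,dt.$$

The function $q_x$ is continuous on $[0,\infty]$, and it equals $q_x(\infty)$ for large $\tau$. A *train* is a periodic waveform whose period consists of translates of finitely many pulses, separated by gaps longer than $h$. By Assumption 3, the integral of $w$ over one period of a train is the sum of the corresponding numbers $W_x$.

**Lemma 3 (Admissible trains).** Let $x_1,\dots,x_n$ be pulses with $\sum_lq_{x_l}>0$ on $[0,\infty]$. For all large $r$, there is an admissible train that contains each $x_l$ exactly $r$ times per period.

*Proof.* Let $\delta>0$ be the minimum of the sum. Assume that all supports lie in $[0,\ell]$, with $\ell\ge1$. List the $N=nr$ pulses as $(v^a,i^a)$, $a=1,\dots,N$. With $\Lambda=3\ell+h$, place pulse $a$ at $t_a=2^a\Lambda$, and take $T=2^{N+2}\Lambda$.

For $\tau\in\{0,\infty\}$, we have $T\langle w_\tau\rangle\ge r\delta$. For $0<\tau\le T/2$, expanding the product gives

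$$T\langle w_\tau\rangle=r\sum_lq_{x_l}(\tau)-\frac{1}{\min\{\tau^2,1\}}\sum_{a\ne a'}c_{aa'}(\tau-t_a+t_{a'}),$$

where

$$c_{aa'}(s)=\int\big(v^a(t)^\top i^{a'}(t-s)+v^{a'}(t-s)^\top i^a(t)\big)dt .$$

Different periods do not interact, because $|\tau-t_a+t_{a'}|<3T/4$. The functions $c_{aa'}$ vanish for $|s|\ge\ell$ and are bounded by a constant $c$ independent of $r$.

The numbers $t_a-t_{a'}$, $a\ne a'$, are distinct nonzero multiples of $\Lambda$. Hence at most one cross term is nonzero, and none is if $\tau\le1$. It follows that $T\langle w_\tau\rangle\ge r\delta-c$, which is positive for large $r$. ∎

**Lemma 4 (Separation).** Let $\mathcal K$ be a compact metric space, and consider a family of pairs $(q,W)\in C(\mathcal K)\times\mathbb R$. Suppose that no finite sum of members, with repetitions allowed, lies in $\mathcal O=\{q>0,\ W<0\}$. Then there are a measure $\nu$ on $\mathcal K$ and a number $\lambda\ge0$, not both zero, such that

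$$\int q\,d\nu\le\lambda W$$

for every member. If some member has $q>0$, one can take $\lambda=1$.

*Proof.* The convex cone generated by the family misses the open convex cone $\mathcal O$. Otherwise we could make the coefficients rational and clear denominators. The Hahn-Banach and Riesz theorems now give $\nu$ and $\lambda$. A member with $q>0$ excludes $\lambda=0$. ∎

**Theorem 2 (Classification).** Let Assumption 3 hold. The following statements hold:

- (a) These conditions are equivalent:
  - (i) every simple circuit is cyclo-dissipative with respect to $w$;
  - (ii) every monotone circuit is cyclo-dissipative with respect to $w$;
  - (iii) there is a measure $\nu$ on $[0,\infty]$ such that every periodic waveform satisfies

$$\langle w\rangle\ge\int_{[0,\infty]}\langle w_\tau\rangle\,\nu(d\tau). \tag{10}$$

- (b) Every simple circuit with a nonlinear inductor is cyclo-dissipative with respect to $w$ if and only if, for some $c\ge0$, all periodic waveforms satisfy $\langle w\rangle\ge c\langle v^\top i\rangle$.
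- (c) Every RL circuit is cyclo-dissipative with respect to $w$ if and only if, for some $c\ge0$, all periodic waveforms satisfy $\langle w\rangle\ge c\langle v^\top\dot i\rangle$.

*Proof.* In part (a), (iii) implies (ii) by Proposition 1, and (ii) implies (i). Assume (i).

By Theorem 1(b), $\langle w\rangle\ge0$ for admissible trigonometric polynomials. The Fourier sums of any admissible waveform converge to it with all derivatives, and they are eventually admissible. By continuity, $\langle w\rangle\ge0$ for every admissible waveform.

Lemma 3 now shows that $\sum_lq_{x_l}>0$ implies $\sum_lW_{x_l}\ge0$. A nonzero pulse with $v=i$ has $q_x>0$. Hence Lemma 4 gives a measure $\nu$ with

$$W_x\ge\int q_x\,d\nu\qquad\text{for every pulse }x. \tag{11}$$

Let $x$ be $T$-periodic. Multiply it by a cut-off that equals one on $[0,nT]$ and has fixed ramps of unit length, and call the resulting pulse $x^n$. Then $W_{x^n}/(nT)\to\langle w\rangle$, and $q_{x^n}(\tau)/(nT)\to\langle w_\tau\rangle$ for each $\tau\in[0,\infty]$. The latter quotients are bounded uniformly in $n$ and $\tau$, since $w_\tau$ is uniformly bounded and vanishes outside a set of measure at most $2(nT+2)$. Dominated convergence turns (11) into (10).

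For necessity in part (b), take pulses with $\sum_l\int v_l^\top i_l\,dt>0$, and form a train from them with a long period $T$. Its mean power is a fixed positive multiple of $1/T$, while $\langle v\rangle^\top\langle i\rangle=O(T^{-2})$. Theorem 1(c) and approximation by Fourier sums give $\sum_lW_{x_l}\ge0$. Apply Lemma 4 with $\mathcal K$ a single point and $q=\int v^\top i\,dt$, and use the same cut-off.

For necessity in part (c), argue in the same way with Theorem 1(d) and $q=\int v^\top\dot i\,dt$. This $q$ is positive for a nonzero pulse with $v=\dot i$.

Sufficiency in part (b) follows from the storage function $\frac12\|z\|_Q^2+\int_0^{b_2^\top I}yg'(y)\,dy$. In part (c), it follows from $\dot P_R=v^\top\dot i-\|\dot I\|_L^2$. ∎

**Remark 1 (Storage functions).** Inequality (10) holds for arbitrary waveforms, so the difference $e=w-\int w_\tau\,\nu(d\tau)$ carries no information about the circuit. For a smooth waveform that starts from rest, let $\Phi(t)=-\inf\int_t^\infty e\,ds$, where the infimum is over all pulses that agree with it up to time $t$. By (11), $\Phi$ is finite, and by its definition it satisfies (1) with supply-rate $e$. Therefore $\int S_\tau\,\nu(d\tau)+\Phi$ satisfies (1) with supply-rate $w$. The term $\Phi$ is the same for all circuits, but it need not be bounded from below.

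When two ports are connected, they share the voltage and have opposite currents. The supply-rates that cancel in this connection are those that are odd in $i$.

**Corollary 1 (Uniqueness of Krasovskii passivity).** Let $w$ satisfy Assumption 3 and the conditions of Theorem 2(a). The following statements hold:

- (a) If $w$ vanishes on all constant waveforms, then $\nu(\{\infty\})=0$.
- (b) If $w$ is memoryless and odd in $i$, there are $c_0,c_2\ge0$ such that $\langle w\rangle=c_0\langle v^\top i\rangle+c_2\langle\dot v^\top\dot i\rangle$ for all periodic waveforms.

Under both hypotheses, $\langle w\rangle$ is a nonnegative multiple of $\langle\dot v^\top\dot i\rangle$.

*Proof.* For part (a), apply (10) to a constant waveform with $v=i\ne0$.

For part (b), applying (10) to $(v,\pm i)$ shows that it is an equality. Fix $\tau_0\in(0,\infty)$. At one port, let $v$ and $i$ be narrow nonnegative bumps centered at $0$ and $\tau_0$, with disjoint supports, repeated with a long period. Let the other port variables be zero.

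Pointwise, $w(v,i)=w(v,0)+w(0,i)$. Both terms have zero mean by the equality in (10), so $\langle w\rangle=0$. On the other hand, $\langle w_\tau\rangle\le0$ for all $\tau$, with strict inequality near $\tau_0$. Hence $\nu$ vanishes near $\tau_0$, and it is concentrated on $\{0,\infty\}$. ∎

**Remark 2 (The delays are needed).** For $m=1$, consider the memoryless rate

$$w=\dot v\dot i-\tfrac1{12}\ddot v\ddot i+\tfrac1{1440}\big(v^{(3)}+i^{(3)}\big)^2 .$$

For every real $\omega$, we have $2(1-\cos\omega)=\omega^2-\omega^4/12+\theta\omega^6/360$ with $\theta\in[0,1]$. Comparing harmonics gives $\langle w\rangle\ge\langle w_1\rangle$, so all monotone circuits are cyclo-dissipative with respect to $w$. However, testing with $v=\pm i=\cos\omega t$ for small $\omega$ shows that $\langle w\rangle$ dominates no combination of $\langle vi\rangle$ and $\langle\dot v\dot i\rangle$.

### D. Supply-Rates that Obey Tellegen's Theorem

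The three known rates sum to zero over the branches of any network [19], so they can be verified element by element. Under this requirement, two-terminal resistors alone determine the list.

**Theorem 3 (Three supply-rates).** Let $m=1$, let $w$ be memoryless and satisfy Assumption 3, and write $W(v,i)=\int w\,dt$ for pulses. Consider the conditions:

- (i) the values of $W$ on the branches of a directed graph sum to zero whenever the branch pulses satisfy Kirchhoff's laws;
- (ii) $W(f(i),i)\ge0$ for every smooth compactly supported $i$ and every increasing polynomial $f$ with $f(0)=0$.

Both conditions hold if and only if, for some $c_0,c_2\ge0$ and $c_1\in\mathbb R$,

$$W(v,i)=\int\big(c_0\,vi+c_1\,v\dot i+c_2\,\dot v\dot i\big)dt .$$

*Proof.* Sufficiency follows from Tellegen's theorem, together with $f(i)i\ge0$, $\int f(i)\dot i\,dt=0$ and $f'\ge0$.

For necessity, apply (i) to three parallel branches:

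$$W(v,i)+W(v,i')+W(v,-i-i')=0 .$$

This makes $W$ additive in $i$. A loop of three branches gives additivity in $v$. By continuity, $W$ is bilinear. It is translation invariant, and it vanishes when $v$ and $i$ have disjoint supports.

By the Schwartz kernel theorem, $W$ is given by a distribution in two time variables. This distribution depends only on their difference and is supported where the difference is zero. A distribution supported at a point is a finite combination of derivatives of the Dirac measure [21]. Hence $W(v,i)=\sum_na_n\int v\,i^{(n)}dt$, with a finite sum.

Condition (ii) and Lemma 2 give $\sum_na_ni^{(n)}(0)\ge0$ whenever $i$ has a unique positive maximum at $0$. This is the positive maximum principle [20]. Any finite list of derivatives with $i(0)>0$, $\dot i(0)=0$ and $\ddot i(0)<0$ occurs in this way: multiply the Taylor polynomial by a narrow cut-off. Therefore $a_n=0$ for $n\ge3$, $a_0\ge0$ and $a_2\le0$. Integration by parts completes the proof. ∎

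**Remark 3 (Role of the nonlinear resistor).** If all elements are linear, differentiating (2) repeatedly shows that every $(v^{(n)})^\top i^{(n)}$ is a supply-rate. One nonlinear monotone resistor removes all of these with $n\ge2$, while the Krasovskii rate survives. The uniqueness results in this paper therefore concern families with nonlinear resistors, whereas the resistors in [1] are linear.

## IV. Application to DC-DC Power Converters

Fix an operating point $(\bar u,\bar I_c,\bar V_c)$ with $\bar u\in(0,1)$. A circuit (3) *has this operating point* if it has an equilibrium with these values. To smooth cell signals $(u,I_c,V_c)$ we associate the two-port waveform

$$v=(\bar u\bar V_c-uV_c,\ V_c-\bar V_c),\qquad i=(I_c-\bar I_c,\ uI_c-\bar u\bar I_c). \tag{12}$$

With a superscript $\tau$ denoting delay by $\tau$, direct computation gives

$$w_0=\dot u\,y_K,\qquad w_\tau=\frac{(u-u^\tau)(V_cI_c^\tau-V_c^\tau I_c)}{\min\{\tau^2,1\}},\qquad w_\infty=2(u-\bar u)(V_c\bar I_c-\bar V_cI_c). \tag{13}$$

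The proof of Proposition 1 applies to every monotone circuit (3) for $\tau<\infty$. It also applies for $\tau=\infty$ if the circuit has the given operating point and $z$ is measured from that equilibrium.

**Lemma 5 (Synthesis of s–RLC circuits).** Let $(u,I_c,V_c)$ be smooth and periodic, and let (12) be admissible. Then some damped circuit (3) has the given operating point and a periodic solution with these cell signals.

*Proof.* Write $v=(v^1,v^2)$ and $i=(i^1,i^2)$. For small $\varepsilon>0$, the waveform remains admissible when $i^2$ is replaced by $i^2-\varepsilon\dot v^2-\varepsilon v^2$. Theorem 1(a) realizes the modified waveform by a damped circuit with $B=[b\ \ b']$. Regard $v^2$ as the voltage of an additional leaky capacitor:

$$\varepsilon\dot v^2=-b'^\top I-\varepsilon v^2+i^2 .$$

Set $\Gamma_0=[\Gamma\ \ {-b'}]$ and $d_0=0$, and let $d$ select this capacitor. Translate the state so that the origin moves to a point with $b^\top I=\bar I_c$ and $d^\top V=\bar V_c$. Substituting $v^1$ and $i^2$ from (12) gives (3), with all constants absorbed into $P_R$ and $P_G$. The zero solution becomes the required equilibrium. ∎

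### A. Uniqueness of the Passive Output

**Theorem 4 (Passive outputs of s–RLC circuits).** Let $y$ be a continuous function of $u$, $I_c$, $V_c$ and finitely many derivatives of $I_c$ and $V_c$. The inequality $\langle\dot uy\rangle\ge0$ holds on all periodic solutions with smooth cell signals of all damped circuits (3) if and only if

$$y=\alpha\,(\dot V_cI_c-\dot I_cV_c)+\varphi(u) \tag{14}$$

for a constant $\alpha\ge0$ and a continuous function $\varphi$.

*Proof.* Sufficiency follows from (5) with $\tau=0$ and from $\langle\dot u\varphi(u)\rangle=0$.

For necessity, take the operating point $(1/2,0,1)$. Consider all smooth cell signals, with $0<u<1$, that equal it outside a bounded interval. Each gives a pulse (12) and a number $W=\int\dot uy\,dt$. A train of such cell signals gives the train of the corresponding pulses. By Lemmas 3 and 5, the hypothesis of Lemma 4 holds.

The choice $V_c=1$, $I_c=1/2-u\not\equiv0$ has $w_\tau=(D_\tau I_c)^2$, and hence $q>0$. So we can take $\lambda=1$ in Lemma 4. Cutting off the deviations from the operating point, as in the proof of Theorem 2, gives

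$$\langle\dot uy\rangle\ge\int\langle w_\tau\rangle\,\nu(d\tau) \tag{15}$$

for all smooth periodic cell signals. Constant signals show that $\nu(\{\infty\})=0$.

Now put $u=u_0+\varepsilon\mu$, with $u_0\in(0,1)$ and $\mu$ smooth and periodic. By (13), the right-hand side of (15) is linear in $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ from both sides yields

$$\langle\dot\mu\,y|_{u=u_0}\rangle=\int\langle w_\tau|_{u=\mu}\rangle\,\nu(d\tau). \tag{16}$$

Take $V_c=1$, and let $\mu$ and $I_c$ be the disjoint bumps used in Corollary 1. The left-hand side of (16) vanishes, because $y|_{u=u_0}$ is constant on the support of $\mu$. The integrand on the right vanishes at $\tau=0$. For $0<\tau<\infty$, it is a positive multiple of $\langle\mu I_c^\tau+\mu^\tau I_c\rangle$, which is nonnegative, and positive near $\tau_0$. Since $\tau_0$ is arbitrary, $\nu=\alpha\delta_0$ for some $\alpha\ge0$.

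Equation (16) now says that $y|_{u=u_0}-\alpha y_K$ is constant in time along every smooth periodic $(I_c,V_c)$. Any two finite lists of derivatives occur on one such signal. Hence this difference depends only on $u_0$. ∎

**Remark 4 (Input shaping).** The freedom $\varphi(u)$ in (14) adds a function of $u$ to the storage function. This is precisely the input shaping of [1], where $\varphi(u)=k_i(u-\bar u)$. In particular, within the class of Theorem 4, an output that uses no derivatives cannot depend on $I_c$ or $V_c$ at all.

### B. A Converse Theorem for Controllers

Consider any time-invariant state-space controller that generates $u$ from $I_c$, $V_c$ and possibly their derivatives, and that has an equilibrium at the operating point. We consider only solutions with smooth cell signals and $0<u<1$.

An *excursion* is a solution of the controller equations that coincides with this equilibrium outside a bounded interval. An *oscillation* is a periodic closed-loop solution along which the circuit state is not constant.

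**Theorem 5 (Dissipativity or oscillation).** Consider all damped circuits (3) that have the given operating point. The following statements hold:

- (a) If none of them oscillates with the controller, there is a probability measure $\nu$ on $[0,\infty]$ such that every excursion satisfies

$$\int_{[0,\infty]}\int_{\mathbb R}w_\tau\,dt\,\nu(d\tau)\le0. \tag{17}$$

- (b) Let $\nu$ be a probability measure that is not concentrated on any set $\{T,2T,\dots\}$ with $0<T<\infty$. If $\int\langle w_\tau\rangle\,\nu(d\tau)\le0$ along all periodic solutions of the controller equations, then none of the circuits oscillates with the controller.

*Proof.* For part (a), suppose that finitely many excursions satisfy $\sum_lq_{x_l}>0$. The train given by Lemma 3 is a periodic solution of the controller equations, because the controller is at equilibrium between excursions. By Lemma 5, it is also produced by a damped circuit with the given operating point. The state of that circuit is not constant, since $\langle\dot uy_K\rangle>0$. This is an oscillation, contrary to the hypothesis.

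Thus Lemma 4 applies with $W=-1$ for every excursion, including the trivial one. It gives $\int q_x\,d\nu\le-\lambda\le0$. This forces $\nu\ne0$, and normalizing $\nu$ proves (17).

For part (b), let an oscillating circuit state have least period $T$. By (5), $\langle w_\tau\rangle\ge0$ for all $\tau$, with strict inequality outside $\{T,2T,\dots\}$. Hence $\int\langle w_\tau\rangle\,\nu(d\tau)>0$, a contradiction. ∎

**Remark 5 (Known designs).** A controller that makes the operating point globally attractive for all these circuits must satisfy (17). The input shaping and output shaping controllers of [1] satisfy (17) with $\nu=\delta_0$. The PI passivity-based controller [22], with known operating point, satisfies it with $\nu=\delta_\infty$. The two designs thus occupy the two ends of one scale.

**Remark 6 (Relation between the two parts).** Suppose that every periodic solution of the controller equations can be reached from the equilibrium and steered back to it. Running through many periods then shows that (17) implies the inequality in part (b). Without such controllability, part (a) constrains only the excursions that exist.

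## V. Conclusions and Future Works

We have classified the continuous finite-memory supply-rates, vanishing at rest, for which whole families of BM circuits are cyclo-dissipative. Table I lists the generators. Every valid supply-rate dominates, on average, a nonnegative mixture of them.

**Table I. Generating supply-rates**

| Family | Generators |
|---|---|
| Simple or monotone circuits | $w_\tau$, $0\le\tau\le\infty$ |
| The same, with $w$ zero on constants | $w_\tau$, $0\le\tau<\infty$ |
| The same, with $w$ also memoryless and odd in $i$ | $\dot v^\top\dot i$ |
| Simple circuits with a nonlinear inductor | $v^\top i$ |
| RL circuits with arbitrary smooth content | $v^\top\dot i$ |

Two consequences follow:

- (i) No supply-rate of this class extends Krasovskii passivity to all circuits with nonlinear inductors. An extension must use additional information about the circuit.
- (ii) For monotone converters with one commutation cell, the passive map of [1] and its shaping by a function of the duty cycle exhaust the outputs considered in Theorem 4.

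The constructions use ideal transformers and mutual couplings. Theorem 1(a), Theorem 1(d) and the results based on them also use multi-terminal resistors. The corresponding questions for transformerless circuits and for converters with several cells are not treated here.

## Appendix: Sufficiency in Theorem 1(a)

Let the waveform be admissible with $T=2\pi$, and apply Lemma 1. We must arrange that $E(t)=\nabla P_R(I(t))$ for a strongly convex $P_R$. Put $H(t,s)=E(t)^\top I(s)$. By (8),

$$H(t,s)=\big(v_0+\tilde v(t)-\dot{\tilde i}(t)\big)^\top\big(i_0+\tilde i(s)\big)+\sum_{n=1}^Np_n\cos n(t-s)+\tilde v(t)^\top AJ(s)-\dot{\tilde i}(t)^\top MJ(s).$$

As $N\to\infty$, the remainders $\tilde v,\tilde i$ tend to zero with all derivatives. The signals $AJ$ and $MJ$ are Fourier sums of $i-i_0$ and of a primitive of $v-v_0$, so they remain bounded with all derivatives. Therefore

$$H(t,s)\to\kappa(t-s)\qquad\text{in }C^2. \tag{18}$$

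### A. Two Adjustments

First we damp the capacitors. Take $P_G=\frac\varepsilon2|V|^2$, keep $V$, and replace $I$ by $I+\varepsilon(-AV,\,V)$. Then $C\dot V=\Gamma^\top I-\nabla P_G(V)$ and $i=B^\top I$. Recompute $E=Bv-L\dot I-\Gamma V$.

Choose $\varepsilon>0$, depending on $N$, so small that (18) persists. We also require that the two components of $I$ that arise from $(\cos t,\sin t)$, denoted by $I_1$, converge to this pair in $C^3$.

Second, add to the corresponding two diagonal entries of $L$ the number

$$\mu=\langle E^\top\dot I\rangle/\langle|\dot I_1|^2\rangle .$$

By (18), $\langle E^\top\dot I\rangle=\langle\partial_sH(t,t)\rangle\to-\kappa'(0)=0$, so $\mu\to0$. Since $L_1>\mathbb I+M^\top M$, the matrix $L$ remains positive definite for large $N$. The function $H$ changes by $-\mu\dot I_1(t)^\top I_1(s)$, so (18) persists. The new $E$ satisfies $\langle E^\top\dot I\rangle=0$ exactly.

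### B. Convexity of the Data

The function

$$\phi(t)=\tfrac12\kappa(0)+\int_0^tE^\top\dot I\,ds$$

is now periodic. By (18), it converges to $\kappa(0)/2$ in $C^2$. Define

$$\beta(t,s)=\phi(s)-\phi(t)-E(t)^\top\big(I(s)-I(t)\big).$$

Then $\beta\to\kappa(0)-\kappa(t-s)$ in $C^2$, and both $\beta$ and $\partial_s\beta$ vanish on the diagonal. Use Taylor's formula near the diagonal and uniform convergence away from it. By (7), for large $N$ we obtain $\beta(t,s)\ge c|t-s|^2$ for $|t-s|\le\pi$, with $c>0$.

Adjoin to the circle an index $*$, with $I(*)=E(*)=0$ and $\phi(*)=0$. Both $\beta(*,s)=\phi(s)$ and $\beta(t,*)=H(t,t)-\phi(t)$ converge uniformly to $\kappa(0)/2>0$.

Fix a large $N$. Since $I$ and $E$ are bounded and Lipschitz, there is $\eta>0$ such that, for all indices including $*$,

$$\beta(t,s)\ge\eta\big(|I(s)-I(t)|^2+|E(s)-E(t)|^2\big). \tag{19}$$

### C. Construction of the Content

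We use smooth strongly convex interpolation, as in [18]. For $\delta>0$, set

$$\hat E=E-\delta I,\qquad\hat I=I-\delta\hat E,\qquad\hat\phi=\phi-\tfrac\delta2|I|^2-\tfrac\delta2|\hat E|^2 .$$

Expansion gives

$$\hat\phi(s)-\hat\phi(t)-\hat E(t)^\top\big(\hat I(s)-\hat I(t)\big)=\beta(t,s)-\tfrac\delta2|I(s)-I(t)|^2-\tfrac\delta2|\hat E(s)-\hat E(t)|^2 .$$

By (19), this is nonnegative for small $\delta$. Hence the finite convex function

$$\Psi(y)=\max_t\big[\hat\phi(t)+\hat E(t)^\top(y-\hat I(t))\big]$$

has $\hat E(t)$ as a subgradient at $\hat I(t)$, for every index $t$.

Its Moreau envelope $\Psi_\delta(y)=\min_{y'}\{\Psi(y')+|y-y'|^2/(2\delta)\}$ is convex and has a Lipschitz gradient [23]. At $y=I(t)=\hat I(t)+\delta\hat E(t)$, the minimizer is $\hat I(t)$, so $\nabla\Psi_\delta(I(t))=\hat E(t)$.

Therefore $P_R(y)=\Psi_\delta(y)+\frac\delta2|y|^2$ is strongly convex and has a Lipschitz gradient. It satisfies $\nabla P_R(I(t))=E(t)$, and the index $*$ gives $\nabla P_R(0)=0$. Thus $(I,V)$ is a periodic solution of a damped monotone circuit with port variables $(v,i)$. ∎
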